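# A SHORT PROOF THAT ABSOLUTELY CONTINUOUS AND SINGULAR DISTRIBUTIONS ARE INDISTINGUISHABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lalley and Nobel proved that no decision rule based on an i.i.d. real sample can consistently separate the absolutely continuous distributions from the singular ones, or even from those of Hausdorff dimension 0. We give a short, self-contained proof. The distribution that defeats a given rule is the law of a number whose digits are drawn independently from randomly filled urns. So long as no ball is drawn twice, these digits are exactly uniform.

## 1. Introduction

Suppose that we observe independent real random variables $X_1,X_2,\dots$ with an unknown common law $\mu$. A *decision rule* is a sequence of Borel functions $\phi_n:\mathbb R^n\to\{0,1\}$. It is *consistent* for testing a class $\mathcal A$ of laws against a disjoint class $\mathcal B$ if $\phi_n(X_1,\dots,X_n)$ converges almost surely to 0 whenever $\mu\in\mathcal A$, and to 1 whenever $\mu\in\mathcal B$. The two theorems below are due to Lalley and Nobel [6].

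**Theorem 1.** *No decision rule is consistent for testing the absolutely continuous laws against the singular laws.*

Write $\dim_H\mu$ for the infimum of the Hausdorff dimensions of the Borel sets that carry $\mu$. This equals 1 if $\mu$ is absolutely continuous, and it can equal 0 only if $\mu$ is singular. Theorem 1 is therefore contained in the next statement.

**Theorem 2.** *No decision rule is consistent for testing the absolutely continuous laws against the laws with $\dim_H\mu=0$.*

**Corollary 1.1.** *No sequence of Borel statistics $\theta_n(X_1,\dots,X_n)$ converges almost surely to $\dim_H\mu$ for every law $\mu$.*

*Proof.* Otherwise the rule $\phi_n=\mathbf 1\{\theta_n<1/2\}$ would contradict Theorem 2. □

The purpose of this note is to give a simpler proof of Theorem 2. It uses only elementary probability and the definition of Hausdorff dimension. As in [6], the law on which the rule fails has no atoms and is carried by a compact set of dimension 0.

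## 2. Singular Measures with Independent Digits

In this section we define a random law $\mu_D$, bound the size of its support, and compare its samples with samples from an absolutely continuous law. In Section 3 the parameters are fitted to a given rule.

**Note:** The overall plan is that of [6]: choose the law at random, alternate the choice of sample sizes with the choice of scales, and apply a birthday bound. What differs is the random law. In [6] a separate random choice is made inside every interval that survives from the previous stage. The analysis then requires a tree of measures, weak limits along its branches, an averaging identity, a recursive decomposition of the limit, and a coupling of two sampling procedures. Here a single urn supplies the $k$th digit, whatever the earlier digits were. The law is then given by an explicit series, and those steps are replaced by the one conditioning in Lemma 2.2.

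Random measures of this general kind are not new. Devroye and Györfi [4] used singular laws with independent, randomly restricted digits to rule out estimation in total variation, and Bluhm [1] used random infinite convolutions to construct Salem sets. The birthday bound is the standard comparison of sampling with and without replacement [5]. The topological obstructions to consistent testing in [3] and [2] assume, respectively, that the laws have densities and that the decision regions are open, so they do not give Theorem 2. We know of no earlier proof of it other than the one in [6].

2.1. **Urns of Digits.** Fix integers $b_k\ge2$ and $m_k\ge1$ for $k\ge1$, and put $B_0=1$ and $B_k=b_1\cdots b_k$. We expand numbers in $[0,1]$ as $\sum_k d_k/B_k$, with $k$th digit $d_k\in\{0,\dots,b_k-1\}$. If the digits $d_j$, $j\ge k$, are independent and uniform, then

$$\sum_{j\ge k}\frac{d_j}{B_j}\quad\text{is uniform on }[0,1/B_{k-1}].\tag{2.1}$$

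Indeed, the sum over $k\le j\le l$ is uniform on the multiples of $1/B_l$ in $[0,1/B_{k-1})$, and $B_l\to\infty$.

Urn $k$ contains $m_k$ balls. Ball $r$ of this urn is marked with a digit $D_k(r)$, uniform on $\{0,\dots,b_k-1\}$; different balls may bear the same mark. To form the $i$th observation, draw a ball $I_{ik}$, uniform on $\{1,\dots,m_k\}$, from each urn $k$, and set

$$X_i=\sum_{k\ge1}\frac{D_k(I_{ik})}{B_k}.\tag{2.2}$$

All the marks $D_k(r)$ and all the draws $I_{ik}$ are mutually independent. Given the array $D$ of marks, the $X_i$ are i.i.d., and we call their common law $\mu_D$. By Fubini's theorem, $\mu_D^{\otimes n}(A)$ is measurable in $D$ for each Borel set $A\subset\mathbb R^n$, and its expectation is $P\{(X_1,\dots,X_n)\in A\}$.

**Lemma 2.1.** *If $b_k\ge(m_1\cdots m_k)^k$ for all $k$, then every $\mu_D$ is carried by a compact subset of $[0,1]$ of Hausdorff dimension 0.*

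*Proof.* The possible values of (2.2) form a compact set, being a continuous image of $\prod_k\{1,\dots,m_k\}$. The first $k$ draws locate $X_i$ in an interval of length $1/B_k$, so this set is covered by $m_1\cdots m_k\le B_k^{1/k}$ such intervals. For each $s>0$, the sum of the $s$th powers of their lengths is at most $B_k^{1/k-s}$, which tends to 0. □

2.2. **Sampling from the Urns.** Let $U$ be uniform on $[0,1]$ and independent of everything else. Define $\nu_k$ to be the conditional law, given $D$, of

$$\sum_{j<k}\frac{D_j(I_{1j})}{B_j}+\frac{U}{B_{k-1}}.\tag{2.3}$$

The random law $\nu_k$ is absolutely continuous on $[0,1]$, and it is determined by the first $k-1$ urns.

**Lemma 2.2.** *For all $n,k\ge1$ and every Borel set $A\subset\mathbb R^n$,*

$$E\,\mu_D^{\otimes n}(A)\le E\,\nu_k^{\otimes n}(A)+\binom n2\sum_{j\ge k}\frac1{m_j}.\tag{2.4}$$

*Proof.* Let $G$ be the event that, for every $j\ge k$, the draws $I_{1j},\dots,I_{nj}$ are distinct. By the union bound, $P(G^c)$ is at most the last term of (2.4).

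Condition on the marks in the first $k-1$ urns and on the draws $I_{ij}$ with $i\le n$ and $j\ge k$. On $G$, the corresponding digits $D_j(I_{ij})$ are the marks of different balls. They are therefore independent and uniform, and independent of the draws from the first $k-1$ urns. By (2.1) and (2.3), the conditional law of $(X_1,\dots,X_n)$ on $G$ is exactly $\nu_k^{\otimes n}$. Hence

$$P\{(X_1,\dots,X_n)\in A\}\le E\big[\mathbf 1_G\,\nu_k^{\otimes n}(A)\big]+P(G^c),$$

which gives (2.4). □

## 3. Failure of Consistency

Fix a decision rule, and let $R_n(\mu)=\mu^{\otimes n}\{\phi_n=1\}$ be its rejection probability under $\mu$. Assume that

$$R_n(\nu)\to0\quad\text{for every absolutely continuous law }\nu\text{ on }[0,1].\tag{3.1}$$

We choose the parameters recursively, together with sample sizes $n_k$, starting from $n_0=1$. Once $m_j$ and $b_j$ are fixed for $j<k$, there are finitely many ways to mark the first $k-1$ urns. Thus $\nu_k$ has finitely many possible values, and none of them depends on the choices still to be made. By (3.1), we may pick $n_k>n_{k-1}$ such that

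$$R_{n_k}(\nu_k)\le2^{-k}\quad\text{for every marking.}\tag{3.2}$$

Then put

$$m_k=2^kn_k^2,\qquad b_k=(m_1\cdots m_k)^k.\tag{3.3}$$

**Proposition 3.1.** *Assume (3.1), and choose the parameters by (3.2) and (3.3). For almost every $D$, the law $\mu_D$ has no atoms, is carried by a compact set of Hausdorff dimension 0, and satisfies*

$$\sum_{k\ge1}R_{n_k}(\mu_D)<\infty.\tag{3.4}$$

*Proof.* Lemma 2.1 provides the compact set. Apply Lemma 2.2 with $n=n_k$ and $A=\{\phi_{n_k}=1\}$. Since $n_j\ge n_k$ for $j\ge k$,

$$E\,R_{n_k}(\mu_D)\le2^{-k}+\frac{n_k^2}{2}\sum_{j\ge k}\frac1{2^jn_j^2}\le2^{1-k}.$$

The series (3.4) thus has finite expectation, and so converges almost surely.

Finally, apply Lemma 2.2 with $n=2$ to the diagonal $\Delta\subset\mathbb R^2$. Since $\nu_k^{\otimes2}(\Delta)=0$, we get $E\,\mu_D^{\otimes2}(\Delta)\le\sum_{j\ge k}1/m_j$, which tends to 0 as $k\to\infty$. So almost surely $\mu_D^{\otimes 2}(\Delta)=0$, and $\mu_D$ has no atoms. □

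*Proof of Theorems 1 and 2.* By bounded convergence, a rule that is consistent for either problem satisfies (3.1), and also satisfies $R_n(\mu)\to1$ whenever $\dim_H\mu=0$. This contradicts (3.4). □

The same argument excludes rules that are consistent only in probability. Moreover, (3.4) and the Borel–Cantelli lemma show that, when sampling from $\mu_D$, the rule almost surely returns the wrong answer 0 at all but finitely many of the times $n_k$.

## References

[1] C. Bluhm (1996) Random recursive construction of Salem sets. *Ark. Mat.* **34** 51–63.

[2] P. Boeken, E. Skapinakis, K. Genin and J. M. Mooij (2026) Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

[3] A. Dembo and Y. Peres (1994) A topological criterion for hypothesis testing. *Ann. Statist.* **22** 106–117.

[4] L. Devroye and L. Györfi (1990) No empirical probability measure can converge in the total variation sense for all distributions. *Ann. Statist.* **18** 1496–1499.

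[5] D. Freedman (1977) A remark on the difference between sampling with and without replacement. *J. Amer. Statist. Assoc.* **72** 681.

[6] S. P. Lalley and A. Nobel (2003) Indistinguishability of absolutely continuous and singular distributions. *Statist. Probab. Lett.* **62** 145–154.
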